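\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calO}{\mathcal{O}}
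\newcommand{\calT}{\mathcal{T}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\gE}{\gamma_{\mathrm{E}}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\su}{\mathsf{u}}
\newcommand{\sv}{\mathsf{v}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}{\noindent{\it Proof.}\ }
\newcommand{\eop}{\hfill$\Box$\medskip}
\allowdisplaybreaks

\begin{document}
\title{Exact Asymptotics of the Weak--Noise Mean Square Error\\ for Vector Parameters on the Gaussian Channel\\ at Moderately Small Outage Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A vector parameter of fixed dimension is mapped to a power--limited signal, sent through $n$ uses of a Gaussian channel, and estimated. An outage event of probability at most $\delta_n$ is allowed, and the cost is the worst--case expected weighted $q$--th power error, given no outage. Merhav found the exponential decay rate of the optimal cost, under regularity conditions on the system and a restriction on the weights. We remove these conditions. For $n^{-\kappa}\le\delta_n\le\bar\delta<1/2$, with $\kappa$ and $\bar\delta$ fixed, we determine the optimal cost within a factor of $1+o(1)$ when $q=2$, and within an explicit constant factor for every other $q>0$. For $q=2$, the optimum is attained by a hybrid digital--analog system. Quantization followed by channel coding, with the decoding error as the outage event, is then strictly suboptimal, asymptotically by at least $6.3$ dB for a scalar parameter.
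\end{abstract}

\section{Introduction}

Suppose that a parameter vector $\bu\in[0,1]^d$ is to be conveyed through $n$ uses of the additive white Gaussian noise (AWGN) channel,
\begin{equation}
y_t=x_t+z_t,\qquad t=1,2,\ldots,n,
\end{equation}
where the input $\bx=f_n(\bu)$ obeys $\|\bx\|^2\le nP$ and the noise variance is $\sigma^2$. The designer chooses both the modulator $f_n$ and the estimator, and we ask how small the estimation error can be made when $n$ is large.

High accuracy requires a non--linear modulator, and such modulators suffer from the threshold effect \cite[Chap.~8]{WJ65}. Most noise vectors cause a small local error, but some cause a gross one, called an anomaly or an outage. One line of work weighs the two kinds of error together and studies moments of the total error \cite{Burnashev85}, \cite{Merhav14}. Another line, which we follow, limits the probability of outage and measures the error only when there is none.

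The latter formulation was proposed by K\"oken, G\"und\"uz and Tuncel \cite{KGT17}. Merhav \cite{Merhav18} derived converse bounds that allow for the outage event, for a scalar parameter and an exponentially small outage probability. In \cite{Merhav19}, which is our starting point, he treated vector parameters with a slowly vanishing outage probability. For the error cost $\sum_ie^{-na_i}|\epsilon_i|^q$, he showed that the best exponent is $(qC+\sum_ia_i)/d$, where $C$ is the capacity, and that scalar quantization followed by channel coding attains it. His converse scans the parameter space along diagonal lines and packs tubes around their images. It requires that these images have well--defined lengths, that distant parameters have disjoint non--outage regions, and that the weights be sufficiently balanced.

An exponent determines the cost only up to a factor of $e^{o(n)}$, so it cannot tell whether analog modulation has any advantage over digital transmission. Much finer results exist for channel coding. The logarithm of the largest code size is known up to $O(1)$ \cite{PPV10}, \cite{TT15}, and Taricco \cite{Taricco26}, refining \cite{YKE24}, placed it within Euler's constant of the logarithm of Shannon's cone--packing bound \cite{Shannon59}. Finite--blocklength results are also available for joint source--channel coding under an excess--distortion criterion \cite{WIK11}, \cite{KV13}. These results do not settle the present problem, whose criterion is a conditional expectation. One may pass from it to channel coding by Markov's inequality, as in \cite{Merhav12}, \cite{Merhav14}, but at a fixed outage probability this loses a factor of order $\sqrt n$ (see Section~\ref{main}).

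In this paper, we find the cost itself. We assume that the outage probability is bounded by a constant below $1/2$ and decays at most polynomially in $n$. The three requirements of \cite{Merhav19} listed above are dropped. For $q=2$, we determine the optimal cost within a factor of $1+o(1)$. With unit weights, the minimum weak--noise mean square error (MSE) is
\begin{equation}
\label{intro}
[1+o(1)]\cdot\frac{d}{2\pi e}\,e^{-2L_n/d},
\end{equation}
where $L_n$, given explicitly in (\ref{Ln}), is the logarithm of the cone--packing bound minus Euler's constant, up to $o(1)$. For every other $q>0$, we obtain upper and lower bounds whose ratio tends to a constant that depends only on $q$.

Both halves of the proof differ from those of \cite{Merhav19}. In the direct part, each quantization cell is mapped to a small, randomly oriented patch of the power sphere. In the converse part, parameters are collected into groups of polynomial size, and we bound the sum of two quantities: the information carried by the group index, and the mutual information within the group.

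Section~\ref{pfa} fixes the notation and states the problem. Section~\ref{main} contains the theorem and a discussion, Section~\ref{proof} contains the proof, and Section~\ref{sof} concludes.

\section{Notation, Problem Formulation and Assumptions}
\label{pfa}

\subsection{Notation}

Vectors are in bold face, $\bE\{X;\calA\}$ is the expectation of $X$ times the indicator of $\calA$, and $[x]_+=\max\{x,0\}$. The standard normal density, distribution function and tail are $\phi$, $\Phi$ and $Q$. Euler's constant is $\gE=0.5772\ldots$, and $\Id$ is an identity matrix. The symbol $\tO(\cdot)$ is $O(\cdot)$ up to a fixed power of $\ln n$. A quantity is {\it negligible} if it is $O(n^{-r})$ for every $r$. The letter $c$ stands for positive constants that do not depend on $n$.

\subsection{Problem Formulation and Assumptions}

The model is that of \cite{Merhav19}. A system consists of a modulator $f_n:[0,1]^d\to\reals^n$ with $\|f_n(\bu)\|^2\le nP$, a Borel estimator $g_n:\reals^n\to[0,1]^d$, and a Borel outage set $\calO_n(\bu)\subset\reals^n$ for every $\bu$. The receiver observes $\bY=f_n(\bu)+\bZ$, where $\bZ\sim\mathcal{N}(0,\sigma^2\Id)$. The error cost function is
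\begin{equation}
\rho(\epsilon_1,\ldots,\epsilon_d)=\sum_{i=1}^de^{-na_i}|\epsilon_i|^q,
\end{equation}
with the components numbered so that $a_1\le\cdots\le a_d$. The optimal weak--noise cost is
\begin{equation}
D_n=\inf\ \sup_{\bu\in[0,1]^d}\bE\left\{\rho(g_n[\bY]-\bu)\,\middle|\,\bZ\notin\calO_n(\bu)\right\},
\end{equation}
where the infimum is over all systems with $\sup_{\bu}\Pr\{\bZ\in\calO_n(\bu)\}\le\delta_n$. We make two assumptions.
\begin{enumerate}
\item[B.1] The dimension $d$, the power $q>0$, the reals $a_i$, and the signal--to--noise ratio $\gamma=P/\sigma^2>0$ do not depend on $n$.
\item[B.2] There are constants $\kappa>0$ and $\bar\delta<1/2$ such that $n^{-\kappa}\le\delta_n\le\bar\delta$ for all large $n$.
\end{enumerate}
Assumptions A.1--A.3 of \cite{Merhav19}, and the disjointness condition in its Definition~1, are not imposed.

\section{Main Result}
\label{main}

Let $C(\gamma)=\frac12\ln(1+\gamma)$, $V(\gamma)=\frac{\gamma(2+\gamma)}{2(1+\gamma)^2}$ and $z_n=Q^{-1}(\delta_n)$, and put
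\begin{align}
\label{Ln}
L_n={}&nC(\gamma)-\sqrt{nV(\gamma)}\,z_n+\frac12\ln\frac{2\pi n\gamma}{(1+\gamma)^2}\nonumber\\
&+\frac{6+6\gamma+4\gamma^2+\gamma^3}{6(1+\gamma)^2(2+\gamma)}\,z_n^2+\frac{\gamma(9+5\gamma)}{6(1+\gamma)(2+\gamma)}-\gE .
\end{align}
Let $E(\gamma)$ be the unique solution $E$ of the water--filling equation $\sum_{i=1}^d[E-a_i]_+=qC(\gamma)$, and let $k\ge1$ be the number of indices with $a_i<E(\gamma)$. Define
\begin{equation}
\label{Delta}
\Delta_n=\exp\left\{-\frac1k\Big(qL_n+n\sum_{i=1}^ka_i\Big)\right\}
=\exp\left\{-nE(\gamma)+\frac qk[nC(\gamma)-L_n]\right\}
\end{equation}
and
\begin{equation}
\underline{c}_q=\frac{1}{eq\,[2\Gamma(1+1/q)]^q},\qquad
\overline{c}_q=\frac{\Gamma((q+1)/2)}{\sqrt\pi\,(\pi e)^{q/2}}.
\end{equation}

\begin{theorem}
\label{thm1}
Under Assumptions B.1 and B.2,
\begin{equation}
k\,\underline{c}_q\le\liminf_{n\to\infty}\frac{D_n}{\Delta_n}\le\limsup_{n\to\infty}\frac{D_n}{\Delta_n}\le k\,\overline{c}_q .
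\end{equation}
For $q=2$ the two constants coincide, and
\begin{equation}
D_n=[1+o(1)]\cdot\frac{k}{2\pi e}\,\Delta_n .
\end{equation}
\end{theorem}

Call a system {\it separation--based} if it divides $[0,1]^d$ into finitely many cells, sends one codeword per cell, outputs a fixed reproduction point for the decoded cell, and takes the decoding error as the outage event. Any vector quantizer and any channel code may be used.

\begin{corollary}
\label{cor1}
Let $q=2$ and let B.1 and B.2 hold. The cost of every separation--based system that meets the outage constraint is at least $[G_k-o(1)]D_n$, where
\[
G_k=\frac{2e}{k}\,\Gamma(1+k/2)^{2/k}>1.
\]
In particular, $G_1=\pi e/2$, which is about $6.3$ dB, and $G_2=e$.
\end{corollary}

Both statements are proved in Section~\ref{proof}. We first comment on them.\medskip

\noindent{\bf Relation to the exponent.}
By (\ref{Delta}), $-\frac1n\ln D_n\to E(\gamma)$. Under Assumption A.1 of \cite{Merhav19}, namely $d\max_ia_i-\sum_ia_i\le qC(\gamma)$, the water level is $E(\gamma)=[qC(\gamma)+\sum_ia_i]/d$, the exponent found there. Since $D_n$ can only grow when $\delta_n$ is reduced, the converse of \cite{Merhav19} follows for every $\delta_n\to0$, with no regularity conditions. The theorem also shows that $D_n$ exceeds $e^{-nE(\gamma)}$ by a factor that is exponential in $z_n\sqrt n$.\medskip

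\noindent{\bf The achievability.}
Sending a quantization error in analog form is an old idea (see, e.g., \cite{MP02}, \cite{KR09}). In our system, no channel dimensions are set aside for the analog part. It uses $k$ directions tangent to the power sphere, and these change from one cell to the next. The local estimation error is Gaussian, and the loss in the logarithm of the number of cells equals the mutual information of the analog part, up to $o(1)$.\medskip

\noindent{\bf The converse.}
Take $\delta_n=\delta$ fixed. By Markov's inequality, a system of cost $D$ has an error cost above $tD$ with probability at most $\delta+1/t$, and so it contains a channel code with that error probability. The extra $1/t$ is worth the order of $\sqrt n/t$ nats. The best $t$ is therefore of order $\sqrt n$, and this argument gives only $D_n\ge c\Delta_n/\sqrt n$. It cannot exclude a system whose resolution degrades gradually, one nat at a time, as the noise nears the outage threshold. We exclude this by showing that the local resolution depends essentially only on the direction of the noise orthogonal to the signal. The outage event is governed by two other noise coordinates, which are independent of that direction.\medskip

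\noindent{\bf Dependence on the dimension and on the power.}
With unit weights we have $k=d$, and (\ref{intro}) is the Shannon lower bound for a uniform source at $L_n/d$ nats per component. Quantizers approach this bound only as $d\to\infty$. Here it is attained for each fixed $d$, and in the worst case over $\bu$. For $q\ne2$ we do not determine the constant. The ratio $\overline{c}_q/\underline{c}_q$ is about $1.05$ for $q=1$ and $1.21$ for $q=4$.

\section{Proof of Theorem \ref{thm1}}
\label{proof}

\subsection{Preliminaries}

Without loss of generality, $\sigma=1$. Let $\xi=\sqrt{n\gamma}$, and let $p(\cdot)$ be the density of $\bZ$.

For $i\le k$, put $T_i=(e^{-na_i}/\Delta_n)^{1/q}$ and $v_i=T_iu_i$. By B.2, $nC(\gamma)-L_n$ tends to $+\infty$ and is $o(n)$. Hence, by (\ref{Delta}), each $T_i$ grows exponentially, and $e^{-na_i}=o(\Delta_n)$ for $i>k$. The components $i>k$ may thus be estimated by zero in the direct part, and frozen at zero in the converse part. After dividing the cost by $\Delta_n$, we are left with the parameter set and the cost function
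\begin{equation}
\calV=\prod_{i=1}^k[0,T_i],\qquad \mathrm{Vol}(\calV)=e^{L_n},\qquad \rho_0(\epsilon_1,\ldots,\epsilon_k)=\sum_{i=1}^k|\epsilon_i|^q .
\end{equation}
We must show that the optimal cost of this normalized problem is asymptotically between $k\underline{c}_q$ and $k\overline{c}_q$.

Given an input $\bx$, let $\be=\bx/\|\bx\|$ (any unit vector if $\bx=0$), and write
\[
\bZ=Z_0\be+R\bW .
\]
Here $Z_0$ is standard normal, $R^2$ is chi--square with $n-1$ degrees of freedom, $\bW$ is uniform on the unit sphere of $\be^\perp$, and the three are independent. The event
\[
\calT=\{|Z_0|\le\ln n,\ |R-\sqrt n|\le\ln n\}
\]
fails with negligible probability. We also use the standard bound
\begin{equation}
\label{Wtail}
\Pr\{\sqrt n\,|\ip{\bW}{\ba}|>s\|\ba\|\}\le2e^{-s^2/4},\qquad \ba\in\reals^n,\ s>0.
\end{equation}

Let $\bS$ be uniform on the unit sphere of $\reals^n$, and let $\Pi$ project on a subspace of fixed dimension $j$. Since $\|\Pi\bS\|^2$ has the $\mathrm{Beta}(\frac j2,\frac{n-j}2)$ distribution,
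\begin{equation}
\label{beta}
\Pr\{\|\Pi\bS\|\ge\cos\theta\}=\frac{(n/2)^{j/2-1}}{\Gamma(j/2)}\cos^{j-2}\theta\,\sin^{n-j}\theta\,[1+O(1/n)],
\end{equation}
uniformly on compact subsets of $(0,\pi/2)$. The case $j=1$ shows that a cap of half--angle $\theta$ has relative area
\begin{equation}
\label{cap}
\Omega_n(\theta)=\frac{\sin^{n-1}\theta}{\sqrt{2\pi n}\,\cos\theta}\,[1+O(1/n)].
\end{equation}

Define $\Theta\in(0,\pi)$ by $\cot\Theta=(\xi+Z_0)/R$. This is the angle between input and output when $\|\bx\|=\xi$. Let $\theta_n$ satisfy $\Pr\{\Theta>\theta_n\}=\delta_n$. Then $M_n=1/\Omega_n(\theta_n)$ is the cone--packing bound of \cite{Shannon59}. Let $\nu$ be the measure with density
\[
w(\by)=(2\pi)^{-n/2}\exp\left\{-\tfrac12\|\by\|^2+\xi\|\by\|\cos\theta_n-\tfrac12\xi^2\right\},
\]
which, up to normalization, is the auxiliary output distribution of \cite{Taricco26}. Put
\begin{align}
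\imath(\bx,\by)&=\ln\frac{p(\by-\bx)}{w(\by)}=\ip{\bx}{\by}-\xi\|\by\|\cos\theta_n+\tfrac12(\xi^2-\|\bx\|^2),\label{idens}\\
I&=\xi\left[\xi+Z_0-\cos\theta_n\sqrt{(\xi+Z_0)^2+R^2}\right].
\end{align}
The variable $I$ depends only on $(Z_0,R)$. If $\|\bx\|=\xi$, then $I=\imath(\bx,\bY)=\xi\|\bY\|(\cos\Theta-\cos\theta_n)$. In particular, $\Pr\{I\le0\}=\delta_n$.

Part (a) of the next lemma is the known expansion of the cone--packing bound \cite{YKE24}, \cite{Taricco26}. We derive it in the range B.2.

\begin{lemma}
\label{local}
There is a sequence $\zeta_n$, with $\zeta_n\ge cn^{-\kappa-1/2}$ and $\zeta_n=O(n^{-1/2})$, such that:
\begin{enumerate}
\item[(a)] $\cot\theta_n=\sqrt\gamma+\tO(n^{-1/2})$ and $\ln M_n=L_n+\gE+o(1)$;
\item[(b)] $\Pr\{I\le t\}=\delta_n+\zeta_n[t+o(1)]$, uniformly in $|t|\le\ln^3n$;
\item[(c)] $\nu(\reals^n)=[1+o(1)]\zeta_nM_n$.
\end{enumerate}
\end{lemma}

\pf (a) The density of $R$ is proportional to $r^{n-2}e^{-r^2/2}$. By a Taylor expansion, the density of $\sqrt2(R-\sqrt n)$ on $|t|\le2\ln n$ is
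\begin{equation}
\label{Rdens}
\phi(t)\left[1+\frac{(t^3-3t)-9t}{6\sqrt{2n}}+\tO(1/n)\right].
\end{equation}
For standard jointly normal $N,N'$ with correlation $r$, we have $\bE\{N;N'>y\}=r\phi(y)$ and $\bE\{N^3-3N;N'>y\}=r^3(y^2-1)\phi(y)$. For $\tau>0$, put $s=\sqrt{1+\tau^2/2}$ and $y=(\xi-\tau\sqrt n)/s$. Taking $r=\tau/(s\sqrt2)$, we obtain
\begin{equation}
\label{edge}
\Pr\{\tau R-Z_0>\xi\}=Q(y)+\frac{\phi(y)}{\sqrt n}\left[\frac{\tau^3(y^2-1)}{24s^3}-\frac{3\tau}{4s}+\tO(n^{-1/2})\right],
\end{equation}
uniformly over those $\tau$ for which $-1\le y\le z_n+1$. Negligible terms were absorbed here, since $z_n=O(\sqrt{\ln n})$ and so $\phi(y)$ is at least a power of $1/n$.

The left side of (\ref{edge}) increases with $\tau$ and equals $Q(z_n)$ at $\tau=\cot\theta_n$. This value of $\tau$ therefore lies in the stated range, and for it, $\sqrt n(y-z_n)$ equals the bracket in (\ref{edge}), up to $\tO(n^{-1/2})$. Solving for $\tau$ gives
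\[
\cot\theta_n=\sqrt\gamma-z_n\sqrt{\frac{2+\gamma}{2n}}+\frac{\sqrt\gamma}{n}\left[\frac{z_n^2}{2}+\frac34-\frac{\gamma(z_n^2-1)}{12(2+\gamma)}\right]+\tO(n^{-3/2}).
\]
By (\ref{cap}), $\ln M_n=\frac n2\ln(1+\cot^2\theta_n)+\frac12\ln\frac{2\pi n\gamma}{(1+\gamma)^2}+o(1)$. A second--order expansion of the first term proves (a).

(b) Let $\tau=\cot\theta_n$ and $\zeta_n=\frac{1+\gamma}{\xi}\bE\{\phi(\tau R-\xi)\}$. By (\ref{Rdens}), $\zeta_n=[1+o(1)]\phi(z_n)/\sqrt{nV(\gamma)}$. Since $\phi(z_n)\ge c\delta_n$, the bounds on $\zeta_n$ follow. In particular, negligible quantities are $o(\zeta_n)$.

Fix $R$ with $|R-\sqrt n|\le\ln n$. Then $I$ increases with $Z_0$ and vanishes at $Z_0=\tau R-\xi=\tO(1)$. Within distance $1$ of this point, its derivative is $\frac{\xi}{1+\gamma}[1+\tO(n^{-1/2})]$. Thus, for $|t|\le\ln^3n$,
\[
\Pr\{I\le t\,|\,R\}-\Pr\{I\le0\,|\,R\}=t\,\frac{1+\gamma}{\xi}\,\phi(\tau R-\xi)\,[1+\tO(n^{-1/2})].
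\]
Averaging over $R$ gives (b).

(c) Let $\|\bx\|=\xi$. The set $\{\by:\imath(\bx,\by)\ge0\}$ is a cone of half--angle $\theta_n$, and $\nu$ is rotation invariant. Hence, by (b),
\[
\frac{\nu(\reals^n)}{M_n}=\bE\{e^{-I};I\ge0\}=\int_0^\infty e^{-t}\Pr\{0\le I\le t\}\,\mathrm{d}t=[1+o(1)]\zeta_n .
\]
\eop

We will use (b) in an averaged form. Let $\Xi$ be independent of $(Z_0,R)$, with $\bE\Xi^2$ at most polynomial in $n$, and with $|\Xi|=O(\ln^2n)$ outside an event of negligible probability. Then, for any deterministic $\epsilon_n\to0$,
\begin{equation}
\label{avg}
\Pr\{I\le\Xi+\epsilon_n\}=\delta_n+\zeta_n[\bE\,\Xi+o(1)].
\end{equation}

\subsection{Achievability}

{\bf The system.} Fix $\alpha>(2\pi e)^{-1/2}$ and let $A=\lceil\ln^2n\rceil$. Cover $\calV$ by
\[
M=\prod_{i=1}^k\left\lceil\frac{T_i}{2\alpha A}\right\rceil=[1+o(1)]\frac{e^{L_n}}{(2\alpha A)^k}
\]
cubes of side $2\alpha A$, with centers $\bc_m$. A {\it frame} $(\be_m,B_m)$ is a unit vector together with an $n\times k$ matrix whose columns are orthonormal and orthogonal to $\be_m$. Let $\Pi_m$ be the projection on the span of these $k+1$ vectors. We draw $M'=\lceil(1+1/n)M\rceil$ independent, uniformly distributed frames, and later assign $M$ of them to the cubes.

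If $\bv$ lies in cube $m$, the transmitter rounds $(\bv-\bc_m)/\alpha$ to the nearest $\bt\in n^{-1}\mathbb{Z}^k\cap[-A,A]^k$ and sends
\begin{equation}
\bx=\sqrt{\xi^2-\|\bt\|^2}\;\be_m+B_m\bt ,
\end{equation}
which has norm $\xi$. Frame $m$ is {\it admissible} for $\by$ if
\[
\|B_m^T\by\|_\infty\le\frac{A+2\ln n}{\xi}\,\ip{\be_m}{\by}.
\]
The receiver selects the admissible frame with the largest $\|\Pi_m\by\|$ and outputs $\bc_m+\alpha B_m^T\by$, clipped to $\calV$. If this rule yields no unique assigned frame, the output is $0$.

Suppose that frame $1$ is used. Condition on this frame and fix $\bt$. All estimates below are uniform in both. Put $G=n\|\Pi_1\bW\|^2$, so that $\bE G=kn/(n-1)$. Call $\bY$ {\it regular} if $\calT$ occurs, $G\le\ln^2n$, and $I>-\ln^3n$. Say that frame $m\ne1$ {\it interferes} if it is admissible and $\|\Pi_m\bY\|\ge\|\Pi_1\bY\|$. We declare an outage unless $\bY$ is regular and no frame interferes.

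For regular $\bY$, we have $\ip{\be_1}{\bY}=\xi+\tO(1)$ and
\begin{equation}
\label{localerr}
B_1^T\bY-\bt=Z_0\bt/\xi+RB_1^T\bW=\sqrt n\,B_1^T\bW+\tO(n^{-1/2}),
\end{equation}
where $\|\sqrt nB_1^T\bW\|\le\ln n$. So frame $1$ is admissible, and it is selected whenever there is no outage.\medskip

\noindent{\bf The mean outage probability.}
Let $\bY$ be regular, and let $\Theta'$ be its angle with the span of frame $1$. Then
\[
\sin\Theta'=\sin\Theta\,\sqrt{1-G/n},\qquad\cot\Theta'=\sqrt\gamma+\tO(n^{-1/2}).
\]
The $k+1$ coordinates of $\bY$ in another, random frame form a vector whose direction is uniform and independent of its length. The admissible directions have a solid angle of at most $[2(A+2\ln n)/\xi]^k$, out of a total of $2\pi^{(k+1)/2}/\Gamma(\frac{k+1}2)$. By (\ref{beta}) with $j=k+1$ and (\ref{cap}), the probability $\pi(\bY)$ that this frame interferes satisfies
\[
\pi(\bY)\le[1+o(1)]\left(\frac{2A}{\xi}\sqrt{\frac{n}{2\pi}}\cot\Theta'\right)^k\Omega_n(\Theta')
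=[1+o(1)]\left(\frac{2A}{\sqrt{2\pi}}\right)^ke^{-G/2}\,\Omega_n(\Theta).
\]
Between $\theta_n$ and $\Theta$, the derivative of $-(n-1)\ln\sin\theta$ with respect to $\cos\theta$ is $n\sqrt{\gamma(1+\gamma)}\,[1+\tO(n^{-1/2})]$. The same estimate holds for $\xi\|\bY\|$. Therefore
\[
\ln[M_n\Omega_n(\Theta)]=-I[1+\tO(n^{-1/2})]+o(1).
\]
Since $\pi(\bY)=o(1)$, Lemma~\ref{local}(a) now gives
\begin{equation}
\label{poisson}
-M'\ln[1-\pi(\bY)]\le\exp\left\{-\gE-\tfrac k2\ln(2\pi\alpha^2)-\tfrac12G-I[1+\tO(n^{-1/2})]+o(1)\right\}.
\end{equation}

Let $X$ be an independent exponential variable of mean $1$, so that $\bE\ln X=-\gE$. Given $\bY$, the probability that no frame interferes is at least $[1-\pi(\bY)]^{M'}$. This is the probability that $X$ exceeds the left side of (\ref{poisson}). Put
\[
\Xi=-\gE-\tfrac k2\ln(2\pi\alpha^2)-\tfrac12G-\ln X.
\]
Outside an event of negligible probability, $\calT$ occurs, $G\le\ln^2n$ and $|\ln X|\le\ln^2n$. In that case, for a suitable $\epsilon_n\to0$, the inequality $I>\Xi+\epsilon_n$ implies both that $\bY$ is regular and that $X$ exceeds the right side of (\ref{poisson}). By (\ref{avg}), the outage probability, averaged over the other frames, is at most
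\begin{equation}
\label{meanout}
\delta_n-\zeta_n\left[\tfrac k2\ln(2\pi e\alpha^2)+o(1)\right]\le\delta_n-c\,\zeta_n .
\end{equation}

\noindent{\bf From the mean to the worst case.}
We claim that the variance of the outage probability, over the other frames, is negligible. Let $\bY,\bY'$ be independent outputs for the same input. Let $\pi=\pi(\bY)$ and $\pi'=\pi(\bY')$, and let $\pi_2$ be the probability that one random frame interferes at both outputs. The variance equals
\[
\bE\left\{(1-\pi-\pi'+\pi_2)^{M'-1}-[(1-\pi)(1-\pi')]^{M'-1};\ \bY,\bY'\mbox{ regular}\right\},
\]
and the integrand is at most $\min\{1,M'\pi_2\}$.

Put $\varrho=\gamma/(1+\gamma)$. Outside an event of negligible probability, the cosine of the angle between $\bY$ and $\bY'$ is $\varrho+o(1)$. If frame $m$ interferes at both, then $\be_m$ has cosine at least $\sqrt\varrho-o(1)$ with each of them. Its cosine with their bisector is then at least $\sqrt{2\varrho/(1+\varrho)}-o(1)$. By (\ref{cap}),
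\[
\pi_2\le e^{o(n)}\left(\frac{1-\varrho}{1+\varrho}\right)^{n/2},\qquad\mbox{whereas}\qquad M'=e^{o(n)}(1-\varrho)^{-n/2}.
\]
So $M'\pi_2$ is exponentially small, which proves the claim.

Call a frame bad if its outage probability exceeds $\delta_n$ for some $\bt$. There are polynomially many values of $\bt$. By (\ref{meanout}) and Chebyshev's inequality, a frame is thus bad with negligible probability. Some realization therefore has at least $M$ frames that are not bad, and we assign these to the cubes. The outage constraint now holds for every $\bv$.\medskip

\noindent{\bf The cost.}
Clipping does not increase the error in any coordinate. By (\ref{localerr}), the error cost in the absence of outage is at most $\alpha^q\rho_0(\sqrt nB_1^T\bW)+o(1)$. The non--outage event has probability at least $1-\delta_n$. It is contained in $\{I>-\ln^3n\}$, which has probability $1-\delta_n+o(1)$ and is independent of $\bW$. The conditional cost is therefore at most
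\[
[1+o(1)]\,\alpha^q\,\bE\{\rho_0(\sqrt nB_1^T\bW)\}+o(1)=k\alpha^q\bE|Z_0|^q+o(1),
\]
uniformly in $\bv$. The equality holds because the $i$--th coordinate of $B_1^T\bW$ is distributed as $\sqrt{1-t_i^2/\xi^2}$ times a coordinate of a uniform unit vector in $\reals^{n-1}$. As $\alpha\downarrow(2\pi e)^{-1/2}$, we have $\alpha^q\bE|Z_0|^q\to\overline{c}_q$. This proves the upper bound.

\subsection{Converse}

We first show that certain rare events cannot cover the sphere more efficiently than independent events do (Lemmas~\ref{gauss} and~\ref{sphere}). We then derive a bound for codes whose words are collected into groups (Proposition~\ref{groups}), and apply it to a grid in $\calV$.

The key step of the first lemma, inequality (\ref{gci}), is not new. It is a form of the extension of Royen's Gaussian correlation inequality \cite{Royen14} to centered log--concave functions, due to Nakamura and Tsuji \cite{NT25}; see \cite{Minorants26} for a stochastic approach. Mulgund \cite{Mulgund26} applied the centered inequality to one--sided events in his solution of the weak simplex conjecture. We include a direct proof of the form that we need.

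\begin{lemma}
\label{gauss}
Let $\bG$ be standard normal in $\reals^\ell$, and let $F_1,\ldots,F_M$ be convex Lipschitz functions with $p_m=\Pr\{F_m(\bG)>0\}\le1/48$. Then
\[
\Pr\left\{\max_mF_m(\bG)\le0\right\}\ge\prod_{m=1}^M\left(1-p_m-4p_m^{3/2}\right).
\]
\end{lemma}

\pf For a convex Lipschitz function $h$ and $0<s\le1$, define
\[
\su(s,\by)=-\ln\bE\,e^{-h(\by+\sqrt s\bG)},\qquad
\sv(s,\bx)=\max_{\by}\left[\su(s,\by)-\frac{\|\by-\bx\|^2}{2s}\right].
\]
The function $\su$ is smooth, has the Lipschitz bound of $h$, and solves $\partial_s\su=\frac12(\mathrm{tr}\,\nabla^2\su-\|\nabla\su\|^2)$. The Lipschitz bound also gives $|\sv(s,\bx)-h(\bx)|=O(\sqrt s)$, uniformly in $\bx$.

By Pr\'ekopa's theorem (marginals of log--concave functions are log--concave), $\nabla^2\su\succeq0$. Also $\nabla^2\su\prec s^{-1}\Id$, because $s\,\Id-s^2\nabla^2\su$ is the covariance matrix of a probability density. So the maximum is attained at the unique solution of $\by=\bx+s\nabla\su(s,\by)$, which is smooth in $(s,\bx)$. At this point, $\nabla\sv=\nabla\su$ and $\nabla^2\sv=\nabla^2\su\,(\Id-s\nabla^2\su)^{-1}\succeq0$. Consequently,
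\begin{equation}
\label{pde}
\partial_s\sv=\partial_s\su+\tfrac12\|\nabla\su\|^2=\tfrac12\mathrm{tr}\,\nabla^2\su=\Psi_s(\nabla^2\sv),\qquad
\Psi_s(\mathsf A)=\tfrac12\mathrm{tr}[\mathsf A(\Id+s\mathsf A)^{-1}].
\end{equation}
On positive semidefinite matrices, $\Psi_s(\mathsf A)=\frac1{2s}\mathrm{tr}[\Id-(\Id+s\mathsf A)^{-1}]$ is monotone. It is also subadditive, since $\mathrm{tr}[\mathsf A(\Id+s\mathsf A+s\mathsf B)^{-1}]\le\mathrm{tr}[\mathsf A(\Id+s\mathsf A)^{-1}]$.

Let $\sv_m$ correspond to $h_m=\lambda[F_m]_+$, where $\lambda>0$, and let $\su_0,\sv_0$ correspond to $\sum_mh_m$. Put $\mathsf w=\sv_0-\sum_{m\ge1}\sv_m$, which is uniformly $O(\sqrt s)$. Suppose that $\mathsf w(1,0)>0$. Then, for small $\epsilon>0$, the function $\mathsf w-\epsilon\ell s-\epsilon\|\bx\|^2/2$ attains a positive maximum on $(0,1]\times\reals^\ell$. At the maximizer,
\[
\partial_s\mathsf w\ge\epsilon\ell,\qquad\nabla^2\sv_0\preceq\sum_{m\ge1}\nabla^2\sv_m+\epsilon\,\Id .
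\]
By (\ref{pde}), the second relation gives $\partial_s\mathsf w\le\Psi_s(\epsilon\,\Id)\le\epsilon\ell/2$, contradicting the first. Hence $\su_0(1,0)\le\sv_0(1,0)\le\sum_{m\ge1}\sv_m(1,0)$, that is,
\begin{equation}
\label{gci}
\bE\,e^{-\sum_mh_m(\bG)}\ge\prod_m\min_{\by}\bE\,e^{-h_m(\bG)+\ip{\by}{\bG}}.
\end{equation}

To bound the $m$--th factor, restrict the expectation to $\{F_m(\bG)\le0\}$, where $h_m=0$, and use $e^x\ge1+x+[x]_+^2/2$. By H\"older's inequality with the normal fourth moment, the expectation is at least
\[
1-p_m-3^{1/4}p_m^{3/4}\|\by\|+\tfrac12\left(\tfrac12-\sqrt{3p_m}\right)\|\by\|^2\ \ge\ 1-p_m-2\sqrt3\,p_m^{3/2}.
\]
Letting $\lambda\to\infty$ in (\ref{gci}) completes the proof.\eop

The next lemma transfers this to the sphere. A related question, on partial coverings by antipodal pairs of caps, was studied in \cite{HK25}. Our sets are one--sided and need not be caps.

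\begin{lemma}
\label{sphere}
Fix $K\ge1$, and let $\epsilon_n=n^{-1/8}$. Consider finitely many functions on $\reals^n$ of the form
\[
F_m(\bs)=\ln\sum_j\exp\{\ip{\ba_{mj}}{\bs}-b_{mj}\},
\]
where each sum has at most $n^K$ terms, $\|\ba_{mj}\|\le Kn$ and $b_{mj}\ge n/K$. Let $\bS$ be uniform on the unit sphere, and suppose that $\sum_m\bE\,e^{F_m(\bS)}\le n^K$. Then
\[
\Pr\left\{\max_mF_m(\bS)>\epsilon_n\right\}\le1-\exp\Big\{-\sum_m\Pr\{F_m(\bS)>-\epsilon_n\}\Big\}+o(1),
\]
where the $o(1)$ term depends only on $K$ and $n$.
\end{lemma}

\pf Put $\Lambda(t)=\sum_m\Pr\{F_m(\bS)>t\}$. By Markov's inequality, $\Lambda(t)\le n^Ke^{-t}$.

We generate $\bS$ by a short Gaussian step from a uniform point $\bS_0$. Given $\bS_0$, let $\bG$ be standard normal in $\bS_0^\perp$, and set
\[
\eta=n^{-7/8},\qquad r=\sqrt{1+\eta^2(n-1)},\qquad\tilde\bS=\frac{\bS_0+\eta\bG}{r},\qquad\bS=\frac{\tilde\bS}{\|\tilde\bS\|}.
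\]
By rotation invariance, $\bS$ is uniform and independent of $\|\bG\|$. Each $F_m$ is $Kn$--Lipschitz, so
\[
|F_m(\tilde\bS)-F_m(\bS)|\le Kn\left|\|\tilde\bS\|^2-1\right|\le Kn^{-3/4}\left|\|\bG\|^2-(n-1)\right|=:\Upsilon .
\]
Standard chi--square bounds give $\Pr\{\Upsilon>\epsilon_n\}\le2e^{-cn^{1/4}}$ and $\bE\,e^{2\Upsilon}=O(1)$. Let $p_m=\Pr\{F_m(\tilde\bS)>0\,|\,\bS_0\}$. Conditioning on $\Upsilon$ and using the Cauchy--Schwarz inequality,
\begin{equation}
\label{sump}
\sum_m\bE\,p_m\le\bE\,\Lambda(-\Upsilon)\le\Lambda(-\epsilon_n)+n^K\bE\{e^\Upsilon;\Upsilon>\epsilon_n\}=\Lambda(-\epsilon_n)+o(1).
\end{equation}

Except with probability at most $\Lambda(\ln^2n)=o(1)$, we have $\max_mF_m(\bS_0)\le\ln^2n$. Fix such an $\bS_0$. Then $\ip{\ba_{mj}}{\bS_0}\le b_{mj}+\ln^2n$ for all $m$ and $j$. If $F_m(\tilde\bS)>0$, then some $j$ has $\ip{\ba_{mj}}{\tilde\bS}>b_{mj}-K\ln n$. Since $r-1=[\frac12+o(1)]n^{-3/4}$, this implies
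\[
\eta\ip{\ba_{mj}}{\bG}>(r-1)b_{mj}-rK\ln n-\ln^2n\ge\frac{n^{1/4}}{3K}.
\]
The left side is centered normal, with standard deviation at most $Kn^{1/8}$. Hence $\max_mp_m\le n^Ke^{-cn^{1/4}}$.

The functions $F_m(\tilde\bS)$ are convex and Lipschitz in $\bG$. For this $\bS_0$, Lemma~\ref{gauss} therefore gives
\[
\Pr\left\{\max_mF_m(\tilde\bS)\le0\,\middle|\,\bS_0\right\}\ge\exp\Big\{-[1+o(1)]\sum_mp_m\Big\}\ge\exp\Big\{-\sum_mp_m\Big\}-o(1).
\]
Average over $\bS_0$, and apply Jensen's inequality and (\ref{sump}). This yields $\Pr\{\max_mF_m(\tilde\bS)\le0\}\ge e^{-\Lambda(-\epsilon_n)}-o(1)$. The lemma follows, as $\Pr\{\Upsilon>\epsilon_n\}=o(1)$.\eop

\begin{proposition}
\label{groups}
Fix $K\ge1$. Let $\{\bx_j,\ j\in\calJ\}$ be vectors of norm at most $\xi$, where $M_n/K\le|\calJ|\le n^KM_n$. Let $\calJ$ be partitioned into groups of size at most $n^K$, with $m(j)$ the group of $j$. Suppose that there are disjoint Borel sets $\calD_m$ such that
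\[
\max_{j\in\calJ}\Pr\{\bx_j+\bZ\notin\calD_{m(j)}\}\le\delta_n+o(\zeta_n).
\]
Then there is a subset $\calJ'\subseteq\calJ$, of size $N=[1-o(1)]|\calJ|$, with the following property. Let $J$ be uniform on $\calJ'$ and $\bY=\bx_J+\bZ$. Write $P(\cdot\,|\,\bY,m(J))$ for the posterior of $J$, and put
\[
H=-\ln P(J\,|\,\bY,m(J)),\qquad\calB=\{\bY\in\calD_{m(J)}\}.
\]
Then $\Pr\{\calB\}=1-\delta_n+o(1)$, and every event $\calA\subseteq\calB$ with $\Pr\{\calA\}\ge1-\delta_n-O(\zeta_n)$ satisfies
\begin{equation}
\label{groupbound}
\ln N\le L_n+\bE\{H\,|\,\calA\}+o(1).
\end{equation}
\end{proposition}

\pf {\it Step 1: removing words of low energy.}
Let $p_0$ be the density of $\mathcal N(0,(1+\gamma)\Id)$. Maximizing a quadratic in $\|\by\|$, and then using $1-x\le-\ln x$ and (\ref{cap}), we get for large $n$
\[
\ln\frac{w(\by)}{p_0(\by)}\le nC(\gamma)+\frac n2\left[1-(1+\gamma)\sin^2\theta_n\right]\le-n\ln\sin\theta_n\le\ln M_n .
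\]
Suppose that $\bx_j=s\be$ with $s^2<\xi^2-\ln^2n$. On $\calT$,
\[
\ln\frac{p(\bZ)}{p_0(s\be+\bZ)}=\ln\frac{p(\bZ)}{p_0(\xi\be+\bZ)}-\frac{(\xi-s)(\xi+s+2Z_0)}{2(1+\gamma)}\le I+\ln M_n-c\ln^2n .
\]
By Lemma~\ref{local}(b), the event $\calT\cap\{I\le2\}\cap\{\bx_j+\bZ\in\calD_{m(j)}\}$ has probability at least $\zeta_n$. A change of measure gives
\[
\int_{\calD_{m(j)}}p_0(\by)\,\mathrm{d}\by\ge\frac{\zeta_n\,e^{c\ln^2n-2}}{M_n}.
\]
As the sets $\calD_m$ are disjoint, there are at most $n^KM_ne^{2-c\ln^2n}/\zeta_n=o(|\calJ|)$ such indices $j$. Let $\calJ'$ consist of the others, and restrict the groups to $\calJ'$.

For the remaining words, $\xi^2-\ln^2n\le s^2\le\xi^2$. In this range, on $\calT$,
\[
\frac{\partial}{\partial s}\,\imath(s\be,s\be+\bZ)=(s+Z_0)\left(1-\frac{\xi\cos\theta_n}{\|s\be+\bZ\|}\right)>0,
\]
because the last fraction tends to $\gamma/(1+\gamma)$. Hence
\begin{equation}
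\label{ileI}
\imath(\bx_J,\bY)\le I\quad\mbox{on }\calT.
\end{equation}

{\it Step 2: $H$ is nearly independent of $I$.}
For $j$ in the group of $J$, put $\bd_j=\bx_j-\bx_J$. Then
\[
H=\ln\sum_j\exp\left\{\ip{\bZ}{\bd_j}-\tfrac12\|\bd_j\|^2\right\}.
\]
Let $H'$ be the same expression with $\sqrt n\,\bW$ in place of $\bZ$, and let $H^*=\min\{H',\ln^2n\}$. This variable is non--negative and depends only on $(J,\bW)$, so it is independent of $(Z_0,R)$.

By (\ref{Wtail}), outside an event of negligible probability, $\calT$ occurs and $\sqrt n|\ip{\bW}{\bd_j}|\le\|\bd_j\|\ln n$ for all $j$ in the group. Assume this, and compare the two sums term by term.

If $\|\bd_j\|>8\ln n$, both exponents are at most $3\|\bd_j\|\ln n-\frac12\|\bd_j\|^2\le-8\ln^2n$. These terms have a negligible total.

If $\|\bd_j\|\le8\ln n$, then, with $\be=\bx_J/\|\bx_J\|$,
\[
2\|\bx_J\|\ip{\be}{\bd_j}=\|\bx_j\|^2-\|\bx_J\|^2-\|\bd_j\|^2=O(\ln^2n).
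\]
The exponents therefore differ by $Z_0\ip{\be}{\bd_j}+(R-\sqrt n)\ip{\bW}{\bd_j}=\tO(n^{-1/2})$.

Both sums contain the term $1$, from $j=J$, and $H'\le K\ln n+\frac12\ln^2n\le\ln^2n$. Thus
\begin{equation}
\label{decouple}
H=H^*+\tO(n^{-1/2})\quad\mbox{outside an event of negligible probability.}
\end{equation}
Moreover, $\Pr\{H>t\}\le n^Ke^{-t}$, so $\bE H^2=\tO(1)$. It follows that $\bE|H-H^*|=o(1)$.\medskip

{\it Step 3: the probability of decoding the group.}
For each non--empty group, put
\[
F_m(\by)=\ln\Big[\frac{M_n}{N}\sum_{j\in\calJ':\,m(j)=m}e^{\imath(\bx_j,\by)}\Big].
\]
Then $M_n^{-1}e^{F_m(\by)}\nu(\mathrm{d}\by)$ is the joint law of $(m(J),\bY)$. Let $\mu=\nu/\nu(\reals^n)$, and define
\[
\psi(t)=\mu\{\max_mF_m>t\},\qquad\Lambda(t)=\sum_m\mu\{F_m>t\}.
\]
Since the sets $\calD_m$ are disjoint,
\begin{equation}
\label{layer}
\Pr\{\calB\}\le\frac1{M_n}\int e^{\max_mF_m}\,\mathrm{d}\nu=\frac{\nu(\reals^n)}{M_n}\int_{-\infty}^\infty e^t\psi(t)\,\mathrm{d}t .
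\end{equation}

Under $\mu$, the direction of $\by$ is uniform and independent of $r=\|\by\|$, whose density is proportional to $r^{n-1}e^{-r^2/2+r\xi\cos\theta_n}$. The logarithm of this density has second derivative at most $-1$, and its mode is $[1+o(1)]\sqrt{n(1+\gamma)}$. Integration by parts shows that the mean square distance of $r$ from the mode is at most $1$. Also, $\sum_m\int e^{F_m}\mathrm{d}\mu=M_n/\nu(\reals^n)=O(n^{\kappa+1/2})$. So, outside a set of radii of probability $o(1)$,
\[
\sqrt n\le r\le2\sqrt{n(1+\gamma)},\qquad\sum_m\bE\,e^{F_m(r\bS)}\le n^{\kappa+1}.
\]
Fix $t_0>0$. For such $r$ and for $|t|\le t_0$, the functions $\bs\mapsto F_m(r\bs)-t-n^{-1/8}$ meet the conditions of Lemma~\ref{sphere}, with a suitable constant. Indeed, by (\ref{idens}), their coefficient vectors are $r\bx_j$ and their offsets are $r\xi\cos\theta_n+O(\ln^2n)$. Averaging over $r$ and using the concavity of $1-e^{-x}$, we get
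\begin{equation}
\label{cover}
\psi(t+2n^{-1/8})\le1-e^{-\Lambda(t)}+o(1),\quad\mbox{uniformly in }|t|\le t_0 .
\end{equation}
Since $\psi$ is monotone with values in $[0,1]$, the shift of its argument changes $\int_{-t_0}^{t_0}e^t\psi(t)\mathrm{d}t$ by at most $2n^{-1/8}e^{t_0}$.

We split the integral in (\ref{layer}) into three ranges. For $t<-t_0$, use $\psi\le1$. For $t>t_0$, use $\psi\le\Lambda$. In between, use (\ref{cover}) and the tangent bound
\[
1-e^{-\Lambda}\le[1-(1+a)e^{-a}]+e^{-a}\Lambda,\qquad a=e^{-t}.
\]
The bracket contributes at most $\int_0^\infty a^{-2}[1-(1+a)e^{-a}]\,\mathrm{d}a=1$. Let $X'$ be a variable with distribution function $\exp(-e^{-t})$, clipped to $[-t_0,t_0]$. The three ranges together give
\begin{equation}
\label{three}
\int e^t\psi(t)\,\mathrm{d}t\le1+e^{-t_0}+o(1)+\int e^t\Pr\{X'\le t\}\Lambda(t)\,\mathrm{d}t .
\end{equation}
Let $X$ be exponential with mean $1$, and take $X$, $X'$ and $(J,\bZ)$ independent. By Fubini's theorem,
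\begin{align}
\frac{\nu(\reals^n)}{M_n}\int e^t\Pr\{X'\le t\}\Lambda(t)\,\mathrm{d}t
&=\frac1{M_n}\sum_m\int e^{F_m}\int_0^\infty e^{-x}\Pr\{X'\le F_m-x\}\,\mathrm{d}x\,\mathrm{d}\nu\nonumber\\
&=\Pr\{F_{m(J)}(\bY)\ge X+X'\}.\label{fubini}
\end{align}

Now $F_{m(J)}(\bY)=\imath(\bx_J,\bY)+H-\ln(N/M_n)$. By (\ref{ileI}) and (\ref{decouple}), the probability in (\ref{fubini}) is at most $\Pr\{I>\Xi-o(1)\}$ plus a negligible term, where
\[
\Xi=\ln(N/M_n)-H^*+X+X'.
\]
Equation (\ref{avg}) applies to this $\Xi$. Combining it with (\ref{layer}), (\ref{three}) and Lemma~\ref{local}(c), we find that $\bE X=1$ cancels the $1$ in (\ref{three}), and
\[
\Pr\{\calB\}\le1-\delta_n-\zeta_n\left[\ln\frac N{M_n}-\bE H^*+\bE X'-e^{-t_0}+o(1)\right].
\]
By hypothesis, $\Pr\{\calB\}\ge1-\delta_n-o(\zeta_n)$. Let $n\to\infty$ and then $t_0\to\infty$, so that $\bE X'\to\gE$. By Lemma~\ref{local}(a),
\begin{equation}
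\label{uncond}
\ln N\le L_n+\bE H^*+o(1).
\end{equation}

{\it Step 4: conditioning on $\calA$.}
A change of measure gives
\[
\Pr\{\calB,\ \imath(\bx_J,\bY)\le-\ln^2n\}\le\frac{e^{-\ln^2n}}{N}\sum_{j\in\calJ'}\nu(\calD_{m(j)})\le\frac{n^Ke^{-\ln^2n}\,\nu(\reals^n)}{N},
\]
which is negligible. By (\ref{ileI}) and Lemma~\ref{local}(b), it follows that $\Pr\{\calB,\ I\le0\}=\tO(n^{-1/2})$. Since $\Pr\{I>0\}=1-\delta_n$, we get $\Pr\{\calB\}=1-\delta_n+o(1)$.

For the same reason, the part of $\calA$ outside $\{I>0\}$ has probability $\tO(n^{-1/2})$. As $\Pr\{\calA\}\ge\Pr\{I>0\}-O(\zeta_n)$, the whole symmetric difference of these two events has probability $\tO(n^{-1/2})$. Recall that $0\le H^*\le\ln^2n$ and that $H^*$ is independent of $I$. Thus
\[
\bE\{H\,|\,\calA\}=\bE\{H^*\,|\,\calA\}+o(1)=\bE\{H^*\,|\,I>0\}+o(1)=\bE H^*+o(1).
\]
Together with (\ref{uncond}), this proves (\ref{groupbound}).\eop

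\noindent{\bf Completion of the converse.}
Suppose that for infinitely many $n$, some system for the normalized problem meets the outage constraint and has cost at most a constant $D$. We work along these $n$, and show that $D\ge k\underline{c}_q$.

Choose an integer $b$ with $bq\ge\kappa+1$. On each axis, mark intervals of length $n^{b+1}$, separated by gaps of length $n^b$, and call their products cells. Let $\{\bv_j,\ j\in\calJ\}$ be the points of $n^{-1}\mathbb Z^k\cap\calV$ that lie in cells. Group them by cell, and let $\bx_j=f_n(\bv_j)$. The groups have polynomial size. Since every $T_i$ grows exponentially,
\[
|\calJ|=[1+o(1)]\,n^ke^{L_n}.
\]
Let $\calD_m$ be the set of $\by$ for which $g_n[\by]$ is at $\ell_\infty$--distance less than $n^b/2$ from cell $m$. These sets are disjoint. By Markov's inequality, for each $j$,
\[
\Pr\{\mbox{no outage},\ \bx_j+\bZ\notin\calD_{m(j)}\}\le D\,(n^b/2)^{-q}=o(\zeta_n).
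\]
So Proposition~\ref{groups} applies, with $\calA$ the intersection of $\calB$ and the non--outage event. It gives
\begin{equation}
\label{Hlower}
\bE\{H\,|\,\calA\}\ge k\ln n-o(1),\qquad\frac{\Pr\{\calB\}}{\Pr\{\calA\}}\to1 .
\end{equation}
Put $\varepsilon=\rho_0(g_n[\bY]-\bv_J)$. The event $\calA$ is contained in the non--outage event and differs from it by probability $o(1)$. Hence $\bE\{\varepsilon\,|\,\calA\}\le D+o(1)$.

Fix $\beta>0$. Since $e^{-\beta|x|^q}$ is unimodal, its sum over any translate of $n^{-1}\mathbb Z$ is at most
\[
\Sigma=1+2n\,\Gamma(1+1/q)\,\beta^{-1/q}.
\]
Therefore $\bE\{e^{H-\beta\varepsilon}\,|\,\bY,m(J)\}\le\Sigma^k$. The event $\calB$ is determined by $(\bY,m(J))$, so $\bE\{e^{H-\beta\varepsilon};\calB\}\le\Sigma^k\Pr\{\calB\}$. By Jensen's inequality,
\[
\bE\{H-\beta\varepsilon\,|\,\calA\}\le k\ln\Sigma+\ln\frac{\Pr\{\calB\}}{\Pr\{\calA\}}.
\]
Using (\ref{Hlower}) and letting $n\to\infty$, we obtain $\beta D\ge-k\ln[2\Gamma(1+1/q)\beta^{-1/q}]$. The choice $\beta=e\,[2\Gamma(1+1/q)]^q$ gives $D\ge k/(q\beta)=k\underline{c}_q$. Finally, $\underline{c}_2=\overline{c}_2=1/(2\pi e)$, and Theorem~\ref{thm1} is proved.\eop

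\noindent{\bf Proof of Corollary \ref{cor1}.}
The codewords of a separation--based system form a code with maximal error probability at most $\delta_n$. Suppose that, for some $\epsilon>0$ and infinitely many $n$, there are more than $e^{L_n+\epsilon}$ of them. Keep $\lceil e^{L_n+\epsilon}\rceil$ words, and apply Proposition~\ref{groups} with groups of size one and $\calA=\calB$. Then $H=0$, and (\ref{groupbound}) is violated. So there are at most $e^{L_n+o(1)}$ reproduction points.

If the cost is $D\Delta_n$, then the balls of radius $\sqrt D$ around the rescaled reproduction points cover $\calV$. Comparing volumes gives $D\ge\Gamma(1+k/2)^{2/k}/\pi-o(1)$. Dividing by $k/(2\pi e)$ gives $G_k$, which exceeds $1$ because $\Gamma(1+x)>(x/e)^x$ for $x>0$.\eop

\section{Summary and Outlook}
\label{sof}

For a parameter of fixed dimension, and for outage probabilities between a negative power of $n$ and a constant below $1/2$, we have determined the optimal weak--noise MSE on the AWGN channel within a factor of $1+o(1)$. No regularity of the modulator or of the outage sets is needed, and the exponential weights may be unbalanced. The optimum is the Shannon lower bound at $L_n$ nats, shared among the components by water--filling. Separation--based systems attain the exponent of this optimum, but not its constant.

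Two questions remain open. For $q\ne2$, our bounds differ by the factor $\overline{c}_q/\underline{c}_q$, because the converse allows a generalized Gaussian local error, while our system produces a Gaussian one. Also, the proof does not cover exponentially small outage probabilities, the regime of \cite{Merhav18}. There, the groups would have to be exponentially large, and the argument for (\ref{decouple}) no longer applies.

\end{document}
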